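# Multi-Group α-Fair Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that is meant to avoid echo chambers must treat its arms fairly within each audience, and audiences overlap. We study adversarial contextual bandits in which the α-fair utility of the arms' cumulative rewards is evaluated on every group in a family $\mathcal G$ of sets of contexts. We show that one policy can compete with the best allocation of every group at once, with no approximation factor, and we determine the minimax regret.

For a fixed number of arms, up to factors polylogarithmic in $T$ and $|\mathcal G|$, the minimax regret of every finite family under bandit feedback is
$$\min\{d_{\rm E},\,T^{1/(2-\alpha)}\}^{(1-\alpha)^2},$$
where $d_{\rm E}$ is the eluder dimension of the family. With full information, or with rewards bounded away from zero, the regret is at most logarithmic in $T|\mathcal G|$. When infinite families are allowed, the bandit regret has exactly three possible exponents in $T$: $0$, $(1-\alpha)^2/(2-\alpha)$ and $1-\alpha$.

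## 1 Introduction and related work

A policy that maximizes total reward shows each user profile its favourite content and little else. To counter this effect, Chaudhary and Sinha (2023) proposed maximizing the α-fair utility of the rewards collected by the arms. For $M$ contexts and $N$ arms, they achieve the approximation factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}$ with bandit regret $\tilde O(MN^2T^{(1-\alpha)/2})$. They leave structured contexts as an open problem.

Their utility pools the rewards of all contexts, which has two consequences.

First, a pooled optimum can itself be an echo chamber. If two equally frequent profiles have rewards $(1,\frac12)$ and $(\frac12,1)$, it shows each profile only its favourite arm.

Second, an approximation factor is unavoidable, by an argument of the type used by Si Salem et al. (2022) and Sinha et al. (2023). Let one context pay $(1,1)$ for $T/2$ rounds. Then let a second context pay only the arm that is ahead in expectation. The best context-dependent policy gives each arm $T/2$, whereas the learner leaves one arm with at most $T/4$ in expectation.

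We therefore describe the structure of the contexts by a family of *groups*, such as demographic categories, their intersections, or time windows. On each group, the policy must be as good as the α-fair allocation chosen in hindsight for that group alone. With a single context, this is the problem of Chaudhary and Sinha. In general, one pull counts towards many non-additive objectives, each with a different optimum, so it is not evident that they can all be met.

Global objectives of cumulative outcomes were studied by Even-Dar et al. (2009) and Mannor et al. (2014). For one group, full information and $\alpha\le\frac12$, the convexity argument of Even-Dar et al. applies once the utility is made homogeneous of degree one. Agrawal et al. (2016) and Do et al. (2022) treat concave objectives in stochastic contextual bandits.

Regret on overlapping groups is well understood for *additive* rewards with full information (Blum and Mansour, 2007; Blum and Lykouris, 2020; Acharya et al., 2024). Ling and Ziani (2026) study bandit recommendation for intersecting groups, and Raghavan et al. (2018) showed that exploration creates externalities between groups. To our knowledge, no multi-group guarantee was known for the α-fair utility of cumulative rewards.

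Our policy forecasts the rewards and responds optimally to the forecast. This scheme, and the use of no-regret dynamics to compute the forecast, follow Noarov et al. (2023) and defensive forecasting (Vovk et al., 2005). Our counting argument is a weighted form of that of Russo and Van Roy (2013). The bandit lower bound adapts the unexplored-interval argument of Daniely et al. (2015).

**Our contributions:**

- We bound the α-fair regret by an additive surrogate without losing a constant factor (Lemma 2.1). The surrogate has enough curvature to absorb the forecasting errors of all groups together.
- With full information, we obtain regret $O(N\log^{1-\alpha}(NT|\mathcal G|))$ on every group (Theorem 2.4). The same rate holds with bandit feedback under Chaudhary and Sinha's assumption that rewards are at least a constant $\delta>0$ (Theorem 3.1).
- For arbitrary rewards in $[0,1]$, we determine the minimax bandit regret of *every* finite family, up to a factor of $N$ and logarithms (Theorem 3.3, our main result). The policy runs in time polynomial in $N$, $T$ and $|\mathcal G|$, whatever the number of contexts.
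- We classify all families, finite or infinite, into three rates (Corollary 3.4).

Proofs not given in the text are in the Appendix.

## 2 The Full-information setting

There are $N\ge2$ arms, an arbitrary set $\mathcal X$ of contexts, and a known horizon $T$. An oblivious adversary fixes contexts $c_t\in\mathcal X$ and rewards $r(t)\in[0,1]^N$. Round $t$ proceeds as follows.

1. The policy sees $c_t$.
2. It chooses a distribution $x(t)\in\Delta_N$, possibly at random, and pulls $I_t\sim x(t)$. We write $X_i(t)=\mathbf 1\{I_t=i\}$.
3. It observes $r(t)$ (**full information**) or only $r_{I_t}(t)$ (**bandit feedback**).

### Utility function and the regret metric

Fix $0<\alpha<1$ and put
$$p=1-\alpha,\qquad k=\alpha/p,\qquad \phi(R)=R^p/p.$$
Thus $pk=\alpha$ and $1+k=1/p$. The letters $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

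For $f\in\mathbb R_+^N$, define
$$\|f\|=\Big(\sum_i f_i^{1/k}\Big)^k,\qquad y_i(f)=(f_i/\|f\|)^{1/k},$$
with $y(0)$ uniform. Then $y(f)\in\Delta_N$ and $f_i=\|f\|\,y_i(f)^k$. By Hölder's inequality, $y(f)$ maximizes $\sum_i\phi(x_if_i)$ over $\Delta_N$, and the maximum is $\phi(\|f\|)$.

Let $\mathcal G$ be a known family of subsets of $\mathcal X$. We always assume $\mathcal X\in\mathcal G$, so that the whole population is a group. For $g\in\mathcal G$, write $\sum_{t\in g}$ for a sum over the rounds with $c_t\in g$, and set
$$G_i^g=\sum_{t\in g}r_i(t),\qquad R_i^g=\sum_{t\in g}X_i(t)r_i(t).$$
The regret on $g$ is
$$\mathrm{Regret}_T(g)=\max_{x\in\Delta_N}\sum_i\phi(x_iG_i^g)-\mathbb E\sum_i\phi(R_i^g).\tag{1}$$
The minimax regrets $V_T^{\rm full}(\mathcal G)$ and $V_T^{\rm bandit}(\mathcal G)$ are the infimum over policies of the supremum of (1) over sequences and groups.

Two parameters of $\mathcal G$ will govern these quantities.

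- The **Littlestone dimension** $d_{\rm L}$ is the largest depth of a complete binary tree of contexts in which every root-to-leaf sequence of membership answers is realized by a group (Littlestone, 1988).
- The **eluder dimension** $d_{\rm E}$ is the largest length of a sequence $(e_1,g_1),\dots,(e_m,g_m)$ in $\mathcal X\times\mathcal G$ such that $g_j$ contains $e_j$ but none of $e_1,\dots,e_{j-1}$. This is the combinatorial eluder dimension relative to the zero function (Russo and Van Roy, 2013; Li et al., 2022).

We have $d_{\rm L}\le d_{\rm E}\le|\mathcal G|$. For the first inequality, follow the path of negative answers in the tree. For the second, note that the $g_j$ are distinct.

**Note:** The benchmark in (1) is at most $N^\alpha T^p/p$, so learning means regret $o(T^{1-\alpha})$. Chaudhary and Sinha start the cumulative rewards at $1$, and their bandit benchmark samples its arms. By subadditivity and concavity of $\phi$, our upper bounds hold under those conventions after adding $N/p$.

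### 2.1 Algorithm design I: Linearization

Fix a constant $s$ with $\max\{0,1-k\}<s<p$, which is possible because $k>\alpha$. Let
$$\ell(w)=(w^s-1)/s.$$
The surrogate below is linear in the rewards and remains curved in the allocation. It uses a vector $v$ slightly above the optimal allocation of the group.

**Lemma 2.1.** *Fix $B\ge1$ and a group $g$ with $\lambda=\|G^g\|>0$. Put $u=y(G^g)$ and $\theta=(B/\lambda)^p$, and fix $v_i\in[u_i+\theta,u_i+2\theta]$. For any policy and any $0\le z_i(t)\le x_i(t)$,*
$$\mathrm{Regret}_T(g)\le\lambda^{-\alpha}\,\mathbb E[S]+CNB^p,\qquad\text{where}\quad S=-\sum_{t\in g}\sum_i r_i(t)\,v_i^{1-k}\,\ell\big(z_i(t)/v_i\big).$$

The policy does not know $v$. It will control $S$ for all groups and all $v$ on a grid. Since $S$ is a sum over arms, a one-dimensional grid suffices.

### 2.2 Algorithm design II: Solving the linearized problem by forecasting

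We describe the policy in a form that also covers bandit feedback. For now, let $K=|\mathcal G|$ be finite, and set
$$L=2\log(32KN^2T^3).$$

**Responding to a forecast.** A forecast $f\in[0,1]^N$ determines a *price* $\pi=\|f\|\le N^k$ and an allocation $y=y(f)$. An exploration rule, which may use the past, $c_t$ and $f$, supplies numbers $\gamma_i\ge0$ with $\varepsilon=\sum_i\gamma_i\le\frac12$. The policy plays
$$x=z+\gamma,\qquad z=(1-\varepsilon)y.\tag{2}$$
With full information we take $\gamma=0$.

Let $O_i$ indicate that the reward of arm $i$ is observed, and let $o_i$ be the probability of this given $f$. Thus $o_i=1$ with full information and $o_i=x_i$ with bandit feedback. In all our applications $o_i>0$.

**Tests.** A *test* on arm $i$ is a rule that computes a coefficient $a$ with $|a|\le o_i/2$ from the past, $c_t$ and $f$. Algorithm 1 chooses forecasts that pass all the tests in a given set $\mathcal E$.

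> **Algorithm 1** (α-GroupFair)
>
> **Input:** tests $\mathcal E$, an exploration rule, and a cube $\mathcal K=[\delta,1]^N$ containing the reward vectors (by default $\delta=0$).
>
> **Initialization:** $W_e\leftarrow1$ for all $e\in\mathcal E$. Below, $i$ denotes the arm of test $e$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $c_t$. For a candidate forecast $f$, let $b_e(f)=a_e/(1-a_e/o_i)$, with $a_e$ and $o_i$ computed from $f$. Define
> $$A(f,r)=\frac{\sum_eW_e\exp(-b_e(f)f_i)\,(1+b_e(f)r_i)}{\sum_eW_e}.$$
> 2. Set $f^1=\mathbf 1$ and $f^{j+1}=\mathrm{Proj}_{\mathcal K}\big(f^j+T^{-1}\nabla_rA(f^j,\cdot)\big)$ for $j<NT^2$.
> 3. Draw $f(t)$ uniformly from $f^1,\dots,f^{NT^2}$, and pull $I_t\sim x(t)$ according to (2).
> 4. Using the values for $f(t)$, update $W_e\leftarrow W_e\,(1-a_e/o_i)^{-O_ir_i(t)}\exp(-b_ef_i(t))$.

**Lemma 2.2.** *With probability at least $1-1/T$, every test satisfies*
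$$\sum_ta(t)\big(r_i(t)-f_i(t)\big)\le2\log(4|\mathcal E|T)+2\sum_t\frac{a(t)^2f_i(t)}{o_i(t)}.\tag{3}$$

We now specify the tests. Fix $w_0>0$ with $w_0+2w_0^k/s\le\frac12$. Let
$$\mathcal V=\{j/(NT):1\le j\le2NT\},\qquad \tau(v)=w_0\,2^{\lfloor\log_2v\rfloor}\quad(v\in\mathcal V).$$
There are $J\le3+\log_2(NT)\le L$ distinct *thresholds* $\tau(v)$. Call a round *low* for $(i,v)$ if $y_i\le\tau(v)$, and *high* otherwise.

The policy has one parameter $B\ge L$, which sets the required observation rate
$$\mu(n)=LB^{-\alpha}(n+n_0)^{-p},\qquad n_0=(2N)^{1/p}B.\tag{4}$$
Note that $\mu(0)=L/(2NB)$ and $n_0\ge N^k$.

For each $(g,i,v)\in\mathcal G\times[N]\times\mathcal V$ we use the following tests. Each coefficient is zero unless $c_t\in g$ and the round is of the stated type.

- **(T1)** On high rounds, $a=-\eta_0v\,\ell(z_i/v)$.
- **(T2)** On high rounds, $a=-\eta_0v$.
- **(T3)** On low rounds, $a=\min\{\eta,o_i/2\}$. There is one such test for each power of two $\eta\in(\mu(N^kT)/4,\ \mu(0)/2]$.

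Here $\eta_0$ is the constant of Lemma 6.2, which ensures $|a|\le o_i/2$. Since $\mu(0)/\mu(N^kT)\le1+T$, there are at most $1+T$ values of $\eta$. Hence $|\mathcal E|\le8KN^2T^2$, and the logarithmic term in (3) is at most $L$.

Finally, for each threshold $\tau$ define the counter
$$n_{g,i,\tau}(t)=\sum_{t'\le t}\pi_{t'}\,\mathbf 1\{c_{t'}\in g,\ y_i(t')\le\tau\}.$$
It measures, in units of price, how long arm $i$ has had a small share in group $g$.

**Lemma 2.3.** *Suppose that every run of Algorithm 1 satisfies the following two conditions for all $g,i,\tau,t$.*

- **(C1)** *If $c_t\in g$ and $y_i(t)\le\tau$, then $o_i(t)\ge\mu(n_{g,i,\tau}(t-1))$.*
- **(C2)** $\ \sum_{t\in g}\pi_t\varepsilon_t\le\alpha^{-1}NB^p\big(\sum_{t\in g}\pi_t\big)^\alpha$.

*Then $\mathrm{Regret}_T(g)\le CNB^p$ for every $g\in\mathcal G$.*

**Remark (infinite families).** Ben-David et al. (2009) show that if $d_{\rm L}<\infty$, then there are at most $(T+1)^{d_{\rm L}}$ rules mapping $(c_1,\dots,c_t)$ to $\{0,1\}$ with the following property. For each context sequence and each $g$, some rule outputs $\mathbf 1\{c_t\in g\}$ for all $t\le T$.

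Our tests depend on $g$ only through this indicator, so we may index them by these rules. The counters remain indexed by the groups. All our upper bounds therefore hold for arbitrary families with $K=(T+1)^{d_{\rm L}}$ in the definition of $L$.

**Theorem 2.4.** *With full information,*
$$c\,\min\{d_{\rm L},T\}^{1-\alpha}\le V_T^{\rm full}(\mathcal G)\le CNL^{1-\alpha}.$$
*In particular, for fixed $N$, the minimax regret is $\min\{1+d_{\rm L},T\}^{1-\alpha}$ up to a factor $O(\log T)$.*

For the upper bound, take $B=L$ and $\gamma=0$. Both conditions of Lemma 2.3 are then immediate. The lower bound is proved in Section 6.5.

## 3 The Bandit feedback setting

When rewards are bounded away from zero, a fair allocation already observes every arm often enough.

**Theorem 3.1.** *If all rewards lie in $[\delta,1]$ for a known $\delta>0$, then Algorithm 1 with bandit feedback achieves*
$$\mathrm{Regret}_T(g)\le CN(\delta^{-1/k}L)^{1-\alpha}\qquad\text{for all }g\in\mathcal G.$$

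*Proof.* Take $\mathcal K=[\delta,1]^N$, $\gamma=0$ and $B=\delta^{-1/k}L$. Then $o_i=y_i\ge\delta^{1/k}/N\ge\mu(0)$, so Lemma 2.3 applies. ∎

For rewards in $[0,1]$, the groups have conflicting interests. A group that has seldom appeared needs its neglected arms to be tried, and every established group containing the current context pays for those trials.

### 3.1 Algorithm design: Sharing the exploration

We give each arm the largest rate that (C1) asks for:
$$\gamma_i(t)=\max\big\{\mu(n_{g,i,\tau}(t-1)):\ c_t\in g,\ \tau\ge y_i(t)\big\},\tag{5}$$
with $\gamma_i(t)=0$ if no threshold qualifies. The counters take finitely many values on each round, so the maximum is attained. This rule satisfies (C1), and $\varepsilon_t\le N\mu(0)\le\frac12$.

The thresholds matter because the forecast may begin to neglect an arm late in the life of a group. The arm must then be explored at a high rate again. That rate can decay only as the group accumulates a surplus from the probability it has saved.

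**Lemma 3.2.** *Let $\bar m=\min\{Jd_{\rm E},\,T^{1/(1+p)}\}$ and $B=L\bar m^p$. Then rule (5) satisfies* (C2).

### 3.2 The minimax regret

**Theorem 3.3.** *Let $\mathcal G\ni\mathcal X$ be any family with $d_{\rm L}<\infty$, and let $m_T=\min\{d_{\rm E},\,T^{1/(2-\alpha)}\}$. Then*
$$\frac{2^\alpha-1}{8}\;m_T^{(1-\alpha)^2}\ \le\ V_T^{\rm bandit}(\mathcal G)\ \le\ CN\,L^{(1-\alpha)(2-\alpha)}\;m_T^{(1-\alpha)^2}.$$
*For finite $\mathcal G$ we have $L=O(\log(NT|\mathcal G|))$, and Algorithm 1 attains the upper bound with a number of elementary real operations polynomial in $N$, $T$ and $|\mathcal G|$.*

Lemmas 2.3 and 3.2 give the bound $CNL^p\bar m^{p^2}$. Since $\bar m\le Lm_T$, the upper bound follows. The lower bound is proved in Section 6.6.

**Corollary 3.4.** *Fix $N$, $\alpha$ and any family $\mathcal G\ni\mathcal X$. Up to factors polylogarithmic in $T$, the minimax regret is as follows.*

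| Family | Full information | Bandit feedback |
|---|---|---|
| $d_{\rm E}<\infty$ | $1$ | $1$ |
| $d_{\rm E}=\infty$ and $d_{\rm L}<\infty$ | $1$ | $T^{(1-\alpha)^2/(2-\alpha)}$ |
| $d_{\rm L}=\infty$ | $T^{1-\alpha}$ | $T^{1-\alpha}$ |

*Proof.* In the first two rows $d_{\rm L}<\infty$, so $L=O(\log T)$ and Theorems 2.4 and 3.3 apply. In the last row, the lower bound of Theorem 2.4 matches the trivial upper bound $N^\alpha T^p/p$ under either feedback model. ∎

## 4 Examples

Throughout this section $N$ is fixed.

**One context.** Here $d_{\rm E}=1$, and the bandit regret is polylogarithmic in $T$ with approximation factor $1$. The bound of Chaudhary and Sinha for this case is $\tilde O(T^{(1-\alpha)/2})$ with factor $c_\alpha$.

**Profiles and the population.** For $M$ singleton groups together with $\mathcal X=[M]$, we have $d_{\rm E}=M$. The bandit regret is $\tilde\Theta(M^{(1-\alpha)^2})$ once $T\ge M^{2-\alpha}$.

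**Intersections of attributes.** Let a context be a subset of $D$ attributes, and let each group require a given set of at most $j$ of them. Listing these sets by increasing size shows that $d_{\rm E}=K=\sum_{l\le j}\binom Dl$. The full-information regret is $O((j\log D+\log T)^{1-\alpha})$. For fixed $j$ and $T\ge K^{2-\alpha}$, the bandit regret is $\tilde\Theta(D^{j(1-\alpha)^2})$.

**All time windows.** Let $\mathcal X=[T]$ and let the groups be the intervals. With $c_t=t$, this asks for α-fair optimality on every window of time. Here $K\le T^2$ and $d_{\rm E}=T$. The regret is $O(\log^{1-\alpha}T)$ with full information and $\tilde\Theta(T^{(1-\alpha)^2/(2-\alpha)})$ with bandit feedback. At $\alpha=\frac12$, the latter is $T^{1/6}$, against a benchmark of order $T^{1/2}$.

## 5 Conclusion and Future Work

Exact α-fair optimality on all groups of a family is learnable if and only if the family has finite Littlestone dimension. The additional cost of bandit feedback is governed by the eluder dimension. These results concern the group-wise benchmark (1), and they do not remove the approximation factor for the pooled benchmark with several contexts.

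Our bounds leave a gap of a factor $N$ and powers of $L$. It also remains open whether the same rates can be attained when an exponentially large family is accessed only through an optimization oracle.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

We first compare realized rewards with their conditional means. This is the step that needs $s<p$.

**Lemma 6.1.** *Fix $g$ and $i$. Let $R=R_i^g$ and $\bar R=\sum_{t\in g}x_i(t)r_i(t)$. For every policy and every constant $\rho\ge1$,*
$$\mathbb E\,\phi(R)\ge\phi(\rho)+\rho^p\,\mathbb E\,\ell(\bar R/\rho)-C.$$

*Proof.* Let $\ell_p(a)=(a^p-1)/p$. Since $s<p$, there is a constant $a_0\ge2$ such that $\ell_p(a/2)\ge\ell(a)+1$ for all $a\ge a_0$. We claim that
$$F(a,a'):=\ell_p(a')-\ell(a)-(a'-a)\ge-C(a'-a)^2\qquad(0\le a\le a_0,\ a'\ge0).\tag{6}$$

The function $F+C(a'-a)^2$ and its gradient vanish at $(1,1)$. Its Hessian there is the quadratic form
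$$(b,b')\mapsto(1-s)b^2-(1-p)b'^2+2C(b'-b)^2,$$
which is positive definite for large $C$ because $s<p$. So (6) holds near $(1,1)$. Also, $F(a,a)>0$ for $a\ne1$. By compactness, (6) holds whenever $|a'-a|$ is below some positive constant. For the remaining pairs, it follows from $F\ge-1/p-\ell(a_0)-|a'-a|$ after increasing $C$. We may assume $C\ge1$.

Let $\bar R(t)$ be the partial sum of $\bar R$ through round $t$, which is known before $I_t$ is drawn. Define
$$Z=\sum_{t\in g}\big(X_i(t)-x_i(t)\big)r_i(t)\,\mathbf 1\{\bar R(t)\le a_0\rho\},\qquad \xi=(\bar R/2-R)_+ .$$
The variable $Z$ is a sum of martingale differences, so $\mathbb EZ=0$ and $\mathbb EZ^2\le a_0\rho$. Since $1-e^{-r}\ge r/2$ on $[0,1]$, conditioning round by round gives $\mathbb E\exp(\bar R/2-R)\le1$. Hence $\mathbb E\xi\le1$.

Put $a=\bar R/\rho$, $a'=R/\rho$ and $d=Z/\rho$. We claim that
$$\ell_p(a')\ge\ell(a)+d-Cd^2-(\xi/\rho)^p/p.$$
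If $a\le a_0$, then $d=a'-a$ and this follows from (6). If $a>a_0$, use $(a')^p\ge(a/2)^p-(\xi/\rho)^p$, the choice of $a_0$, and $1\ge d-Cd^2$.

Multiply by $\rho^p$ and take expectations. We have $\rho^p\ell_p(a')=\phi(R)-\phi(\rho)$, and the error terms total at most $Ca_0\rho^{p-1}+1/p$, which is bounded by a constant. ∎

We now prove Lemma 2.1. Write $G_i=G_i^g=\lambda u_i^k$, and put
$$H_i=\lambda v_i^k\ge G_i,\qquad \rho_i=v_iH_i=\lambda v_i^{1/p}\ge B,\qquad w_i(t)=z_i(t)/v_i.$$
Hölder's inequality and $z_i\le x_i$ give
$$\sum_{t\in g}r_i(t)w_i(t)^s\le G_i^{1-s}(\bar R_i/v_i)^s\le H_i(\bar R_i/\rho_i)^s.$$
Since $\rho_i^p=\lambda^pv_i$ and $\rho_i^p/H_i=\lambda^{-\alpha}v_i^{1-k}$, this rearranges to
$$\rho_i^p\,\ell(\bar R_i/\rho_i)\ge\lambda^{-\alpha}v_i^{1-k}\sum_{t\in g}r_i(t)\ell(w_i(t))-\frac{\lambda^pv_i}{s}\Big(1-(u_i/v_i)^k\Big).$$
The subtracted term is at most $\max\{1,k\}\lambda^p(v_i-u_i)/s\le CB^p$. Moreover, $\sum_i\phi(\rho_i)=\phi(\lambda)\sum_iv_i\ge\phi(\lambda)$, and $\phi(\lambda)$ is the benchmark in (1). Summing Lemma 6.1 over the arms completes the proof. ∎

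### 6.2 Proof of Lemma 2.2

Fix a round and a test on arm $i$, and let $\beta=a/o_i\in[-\frac12,\frac12]$. Then $b=o_i\beta/(1-\beta)\in[-\frac13,1]$. For $\zeta>0$ and $r\in[0,1]$, convexity gives $\zeta^r\le1+r(\zeta-1)$. Conditionally on the past and the forecast, it follows that
$$\mathbb E(1-\beta)^{-O_ir_i}\le1+br_i,\qquad \mathbb E(1-\beta)^{O_ir_i}\le1-ar_i\le\exp(-ar_i).\tag{7}$$
By the first inequality, a forecast $f$ multiplies $\sum_eW_e$ by at most $A(f,r(t))$ in expectation.

The function $A(f,\cdot)$ is affine. Its gradient has Euclidean norm at most $1$, since $|b|\exp(-bf_i)\le1$. Also $A(f,f)\le1$, since $1+bf_i\le\exp(bf_i)$.

Step 2 is projected online gradient ascent on the functions $A(f^j,\cdot)$. With diameter $D$, gradient norms at most $1$ and step size $\eta$, its regret over $n$ steps is at most $D^2/(2\eta)+\eta n/2$ (Zinkevich, 2003). Here $D^2\le N$, $\eta=1/T$ and $n=NT^2$, so the regret is at most $NT$. Therefore
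$$\frac1{NT^2}\sum_jA(f^j,r)\le1+\frac1T\qquad\text{for every }r\in\mathcal K.$$
The vector $r(t)$ does not depend on the draw in Step 3. Hence the final weights satisfy $\mathbb E\sum_eW_e\le(1+1/T)^T|\mathcal E|\le3|\mathcal E|$.

For each test, define also
$$W'_e=\prod_t(1-\beta(t))^{O_i(t)r_i(t)}\exp\big(a(t)r_i(t)\big).$$
The second inequality in (7) gives $\mathbb EW_e'\le1$. By Markov's inequality, $\sum_e(W_e+W'_e)\le4|\mathcal E|T$ with probability at least $1-1/T$. On this event, every test satisfies
$$\sum_t\big(a(t)r_i(t)-b(t)f_i(t)\big)=\log(W_eW_e')\le2\log(4|\mathcal E|T).$$
Since $b\le a+2a^2/o_i$, inequality (3) follows. ∎

### 6.3 Proof of Lemma 2.3

The following function measures the gain from responding to the forecast instead of using a fixed allocation:
$$\sigma(w)=1-w+w^k\ell(w).$$

**Lemma 6.2.** *There is $\eta_0>0$, depending only on $\alpha$, such that for all $w\ge w_0/4$,*
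$$\eta_0\le w/4,\qquad \eta_0|\ell(w)|\le w/2,\qquad 2\eta_0w^{k-1}\ell(w)^2\le\sigma(w).$$

*Proof.* The first two inequalities hold for small $\eta_0$ because $s<1$. For the third, write
$$w^{-k}\sigma(w)=\int_1^w(t^{s-1}-w^{-k})\,dt.$$
Since $-k<s-1<0$, this is positive for $w\ne1$. At $w=1$ we have $\sigma=\sigma'=0$ and $\sigma''=2k+s-1>0$, while $\ell(w)^2\sim(w-1)^2$. As $w\to\infty$ we have $\sigma(w)\sim w^{k+s}/s$, while $w^{k-1}\ell(w)^2=O(w^{k+2s-1})$. Thus $w^{k-1}\ell(w)^2/\sigma(w)$ is bounded for $w\ge w_0/4$, $w\neq1$. ∎

On a low round, $z_i/v\le w_0$. On a high round, $y_i>w_0v/2$, so $z_i/v>w_0/4$. As $o_i\ge z_i$, Lemma 6.2 shows that (T1) and (T2) are valid tests.

We now prove Lemma 2.3. Fix a sequence and a group $g$, and use the notation of Lemma 2.1. We may assume $\lambda>0$. Let $C_1=2^k(2+1/\alpha)$. If $N\theta>1/(4C_1)$, the regret is at most $\phi(\lambda)\le CNB^p$. So assume
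$$N\theta\le1/(4C_1)\le1/2.\tag{8}$$
Since $\lambda^p\le N^\alpha T^p\le NT$, we have $\theta\ge1/(NT)$. We can therefore choose $v_i\in\mathcal V\cap[u_i+\theta,u_i+2\theta]$. These numbers satisfy
$$\sum_iv_i\le1+2N\theta\le2,\qquad Bv_i^{-k}\le B^p\lambda^\alpha=\theta\lambda,\qquad Bv_i^{-1/p}\le\lambda.\tag{9}$$

Put $\tilde\pi_t=(1-\varepsilon_t)^{-k}\pi_t\in[\pi_t,2^k\pi_t]$, so that $f_i(t)=\tilde\pi_tz_i(t)^k$. Let $h_i(t)=-v_i^{1-k}\ell(w_i(t))$ and $P=\sum_{t\in g}\pi_t$. Because $\sum_iz_i(t)=1-\varepsilon_t$,
$$S\le\sum_i\sum_{t\in g}\Big[r_i(t)h_i(t)-\tilde\pi_t\big(v_i-z_i(t)\big)\Big]+2^k\Big(2N\theta P+\sum_{t\in g}\pi_t\varepsilon_t\Big).\tag{10}$$

Work on the event of Lemma 2.2. We bound the bracket one arm at a time, using the tests for $(g,i,v_i)$ and dropping the indices $i$ and $t$. All sums below run over rounds in $g$. Let $n_i$ be the total price of the low rounds.

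**High rounds.** Divide (3) for test (T1) by $\eta_0v^k$. Using $o\ge vw$, $f=\tilde\pi v^kw^k$ and Lemma 6.2, we get
$$\sum_{\rm high}h(r-f)\le\frac{Lv^{-k}}{\eta_0}+2\eta_0\sum_{\rm high}\tilde\pi v\,w^{k-1}\ell(w)^2\le\frac{Lv^{-k}}{\eta_0}+\sum_{\rm high}\tilde\pi v\,\sigma(w).$$
Direct substitution gives $fh-\tilde\pi(v-z)=-\tilde\pi v\,\sigma(w)$. The terms involving $\sigma$ cancel, so by (9) and $L\le B$,
$$\sum_{\rm high}\big[rh-\tilde\pi(v-z)\big]\le C\theta\lambda.\tag{11}$$

**Low rounds.** By (C1), $o\ge\mu(n_i)$ on all these rounds. Since $n_i\le N^kT$, one of the tests (T3) has $\mu(n_i)/4<\eta\le\mu(n_i)/2$. Its coefficient equals $\eta$ on every low round, so (3) gives
$$\sum_{\rm low}r\le2\sum_{\rm low}f+\frac{4L}{\mu(n_i)}.$$
Using $h\le v^{1-k}/s$, then $w\le w_0$ and $\tilde\pi\ge\pi$, we obtain
$$\sum_{\rm low}\big[rh-\tilde\pi(v-z)\big]\le\sum_{\rm low}\tilde\pi v\Big(\frac{2w^k}{s}-1+w\Big)+\frac{4Lv^{1-k}}{s\,\mu(n_i)}\le-\frac{vn_i}{2}+\frac{4Lv^{1-k}}{s\,\mu(n_i)}.$$
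Since $1-k=p-\alpha k$, definition (4) and Young's inequality give
$$\frac{4Lv^{1-k}}{s\,\mu(n_i)}=\frac4s\,(Bv^{-k})^\alpha\big(v(n_i+n_0)\big)^p\le C\theta\lambda+\frac{v(n_i+n_0)}4.$$
Therefore
$$\sum_{\rm low}\big[rh-\tilde\pi(v-z)\big]\le C\theta\lambda+\frac{vn_0}{4}-\frac{vn_i}4.\tag{12}$$

**The total price.** Test (T2) has $|a|\le o/4$, so (3) gives
$$\frac12\sum_{\rm high}f\le\sum_{\rm high}r+\frac{L}{\eta_0v}\le\lambda v^k+\frac{L}{\eta_0v}.$$
On high rounds $f=\pi y^k\ge\pi(w_0v/2)^k$. By (9), it follows that $\sum_{\rm high}\pi\le C(\lambda+Lv^{-1/p})\le C\lambda$. Thus $P\le C\lambda+n_i$ for every arm. Averaging with the weights $u_i\le v_i$ yields
$$P\le C\lambda+\sum_iv_in_i.\tag{13}$$

**Combining the bounds.** By (8), $n_0=(2N\theta)^{1/p}\lambda\le2N\theta\lambda$. By (C2),
$$\sum_{t\in g}\pi_t\varepsilon_t\le\alpha^{-1}N\theta\lambda^pP^\alpha\le\alpha^{-1}N\theta(\lambda+P).$$
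Substituting these bounds, (11) and (12) into (10) gives
$$S\le CN\theta\lambda+C_1N\theta P-\frac14\sum_iv_in_i\le CN\theta\lambda,$$
where the last step uses (13) and (8).

Outside the event of Lemma 2.2 we still have $S\le\sum_iG_iv_i^{1-k}/s\le2\lambda/s$. Consequently,
$$\lambda^{-\alpha}\,\mathbb E[S]\le CNB^p+\frac{2\lambda^p}{sT}\le CNB^p,$$
and Lemma 2.1 completes the proof. ∎

### 6.4 Proof of Lemma 3.2

Fix $g$ and let $P=\sum_{t\in g}\pi_t\le N^kT$.

**Case 1: $\bar m=T^{1/(1+p)}$.** We have $\varepsilon_t\le L/B=\bar m^{-p}$ and $T^p=\bar m^{p+p^2}$. Hence
$$\sum_{t\in g}\pi_t\varepsilon_t\le\bar m^{-p}(N^kT)^pP^\alpha=N^\alpha\bar m^{p^2}P^\alpha\le NB^pP^\alpha.$$

**Case 2: $\bar m=Jd_{\rm E}$.** Fix an arm $i$ and consider only the rounds with $\gamma_i(t)>0$. Let $(g_t,\tau_t)$ attain the maximum in (5), and put $\nu_t=n_{g_t,i,\tau_t}(t-1)$. We claim that for every $\nu\ge0$,
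$$\sum_{t:\,\nu_t\le\nu}\pi_t\le\bar m\,(\nu+N^k).\tag{14}$$

Fix a threshold $\tau$, and let $U$ be the set of rounds with $\tau_t=\tau$ and $\nu_t\le\nu$. Select the last round $t$ of $U$, and delete from $U$ every round whose context lies in $g_t$. Each deleted round other than $t$ was counted in $\nu_t$, so the deleted rounds have total price at most $\nu+N^k$. Repeat until $U$ is empty.

If $t'<t$ are two selected rounds, then $t'$ survived the deletion made at $t$, so $c_{t'}\notin g_t$. The selected pairs $(c_t,g_t)$, in order of time, thus form a sequence as in the definition of $d_{\rm E}$. There are therefore at most $d_{\rm E}$ deletions. Summing over the $J$ thresholds proves (14).

Since $n_0\ge N^k$, the rounds of $g$ with $(\nu_t+n_0)^{-p}\ge\xi$ have total price at most $\min\{P,\bar m\xi^{-1/p}\}$. Integrating over $\xi$ gives
$$\sum_{t\in g}\pi_t\gamma_i(t)\le LB^{-\alpha}\int_0^\infty\min\{P,\bar m\xi^{-1/p}\}\,d\xi=\frac{LB^{-\alpha}\bar m^pP^\alpha}{\alpha}=\frac{B^pP^\alpha}{\alpha}.$$
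Summing over the arms proves (C2). ∎

### 6.5 Proof of the lower bound in Theorem 2.4

In this section and the next, all unspecified rewards are zero.

A single round in which arms 1 and 2 both pay $1$ forces regret at least $(2^\alpha-1)/p$ on $\mathcal X$. We may therefore assume that $D=\min\{d_{\rm L},T\}$ exceeds a large constant.

Take a tree of depth $D$ as in the definition of $d_{\rm L}$, and follow it using independent fair bits $b_1,\dots,b_D$. On round $t\le D$, present the current node as the context, with $r_1(t)=b_t$ and $r_2(t)=1-b_t$. For each outcome, some group $g$ satisfies $\mathbf 1\{c_t\in g\}=b_t$ for all $t\le D$.

Let $a$ be the expected fraction of these rounds on which arm 1 is pulled. Since $b_t$ is independent of $I_t$, arm 1 earns $aD/2$ in expectation and arm 2 earns at most $(1-a)D/2$. By Jensen's inequality, the policy's expected utility is at most $a^p\phi(D/2)$ on $g$, and at most $(a^p+(1-a)^p)\phi(D/2)$ on $\mathcal X$.

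By the law of large numbers, the expected benchmark on $g$ is $(1-o(1))\phi(D/2)$ as $D\to\infty$. The equal split between arms 1 and 2 shows that the expected benchmark on $\mathcal X$ is at least $(2^\alpha-o(1))\phi(D/2)$. The worst-case regret is therefore at least
$$\Big(\max\{1-a^p,\ 2^\alpha-a^p-(1-a)^p\}-o(1)\Big)\phi(D/2).$$
Both entries of the maximum are continuous and nonnegative on $[0,1]$. The first vanishes only at $a=1$ and the second only at $a=\frac12$. The maximum is thus at least a positive constant. ∎

### 6.6 Proof of the lower bound in Theorem 3.3

Let $m=\lfloor m_T\rfloor\ge1$ and $n=\lfloor m^p\rfloor$, so that $mn\le T$. Take pairs $(e_1,g_1),\dots,(e_m,g_m)$ as in the definition of $d_{\rm E}$. Fix a bandit policy and let $\varrho$ be its worst-case regret. Since $m\ge m_T/2$, it suffices to show $\varrho\ge(2^\alpha-1)m^{p^2}/4$. We may assume $\varrho<m^{p^2}/2$.

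The first sequence consists of $m$ blocks of $n$ rounds, with context $e_j$ in block $j$. Arm 1 pays $1$ throughout the blocks. Let $Q_j$ be the number of pulls of other arms in block $j$. By concavity, the regret on $\mathcal X$ gives
$$\varrho\ge\phi(mn)-\mathbb E\,\phi\Big(mn-\sum_jQ_j\Big)\ge(mn)^{-\alpha}\sum_j\mathbb EQ_j.$$
Some block $j$ therefore has $\mathbb EQ_j\le\varrho\,n^\alpha m^{-p}\le\varrho\,m^{-p^2}<\frac12$. With probability at least $\frac12$, the policy pulls only arm 1 in that block.

The second sequence agrees with the first before block $j$. In block $j$, arms 1 and 2 both pay $1$, and all later rewards are zero. The group $g_j$ contains $e_j$ and none of the earlier contexts, so $G^{g_j}=(n,n,0,\dots,0)$. Its benchmark is $2^\alpha\phi(n)$, and no run of the policy exceeds this value on $g_j$.

Through the end of block $j$, the two sequences produce the same observations unless another arm is pulled in that block. On the second sequence, too, the policy therefore pulls only arm 1 in block $j$ with probability at least $\frac12$. In that case its utility on $g_j$ is $\phi(n)$. Using $n\ge m^p/2$, we conclude that
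$$\varrho\ge\tfrac12(2^\alpha-1)\phi(n)\ge\tfrac14(2^\alpha-1)\,m^{p^2}.\qquad∎$$
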